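# Can Any Ground Metric Protect Barycentric Reward Fusion from Reward Shaping?

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) recovers a reward only up to potential-based shaping. Parameter averaging is insensitive to this ambiguity, whereas the guarantee of Millard and Baheri for Wasserstein barycentric fusion counts it as error. We ask whether a sharper analysis or a better ground metric can remove that error, for tabular rewards and at least three clients.

For entropic fusion with Euclidean ground metrics, the answer is yes exactly when actions have no effect on transitions. In every other finite Markov decision process, for every such metric and every positive regularization level, error-free clients for some nontrivial reward $r$ and error-free clients for $-r$ can have the same barycenter.

For unregularized fusion, we consider almost every process with at least three states and two actions, and weights that give no client a majority. Under every ground metric, error-free clients can have a barycenter representing exactly $-r$, with regret bounded below independently of the metric. This barycenter is unique for generic metrics and weights. An explicit three-cell grid-world exhibits the same reversal under the standard lattice metric.

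## 1. Introduction

Robots that learn the same task from demonstrations need not learn the same reward. Adding a shaping term changes the numerical reward but leaves every comparison between policies intact. Two clients can therefore solve their IRL problems perfectly and still upload different vectors. A basic requirement on the server is that fusing perfect solutions should produce an optimal policy. When the clients share their dynamics, parameter averaging meets this requirement, because an average of shaping terms is a shaping term.

Millard and Baheri (2026) replace the average by a Wasserstein barycenter of shifted and normalized rewards. They bound the resulting regret by $O((\sum_i\alpha_i\varepsilon_i)^{1/2})$, where $\alpha_i$ is the weight of client $i$ and $\varepsilon_i$ is its $\ell_1$ distance from the true reward. Demonstrations control this distance only modulo shaping. The natural improvement of their theorem would thus measure $\varepsilon_i$ modulo shaping. The server has considerable freedom in pursuing it: it may design the ground metric using the dynamics, tune the regularization and shift, and post-process the barycenter.

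We show that this freedom is insufficient, even when all clients have the same dynamics and make no error. Our contributions, for tabular rewards and $K\ge3$ clients, are the following.

1. We prove a rigidity theorem for entropic barycenters with an invertible Gibbs kernel. A linear family containing the uniform measure can be closed under fusion, even after the entropic blur is undone, only if it consists of the functions constant on the blocks of a partition (Theorem 1).
2. We classify the finite Markov decision processes (MDPs) for which some Euclidean ground metric makes entropic fusion of perfect solutions optimal. They are those with action-independent transitions. In all others, the barycenter can fail to distinguish a reward from its negative (Theorem 2).
3. For unregularized fusion without a majority client, we prove a regret lower bound that is uniform over all ground metrics. It holds for almost every MDP with at least three states and two actions, and concerns a barycenter that is generically unique (Theorem 3). A grid-world example has a unique barycenter and regret at least $\gamma/(1-\gamma)$ with bounded rewards (Proposition 4).

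## 2. Related Work

Ng et al. (1999) established the policy invariance of potential-based shaping. Cao et al. (2021) showed that shaping is exactly the ambiguity left by an entropy-regularized expert in a discounted MDP. Reward distances that discard it were developed by Gleave et al. (2021) and Skalse et al. (2024). Baheri (2023) proposed studying reward ambiguity with Wasserstein distances. The closest earlier observation we know is in the survey of Zhu et al. (2026), who note that this measure of ambiguity is not shaping-invariant unless the embedding of rewards encodes the invariance. That observation does not decide whether fusion is safe. Euclidean distance between reward vectors is not shaping-invariant either, yet its barycenter, the average, preserves shaping classes.

Wasserstein barycenters were introduced by Agueh and Carlier (2011), and we use the entropic version of Benamou et al. (2015). Existing stability results control the barycenter by the size of a perturbation of its inputs (Carlier et al., 2022; Chizat, 2023). Our question is whether perturbations within a subspace keep the barycenter within that subspace. Entropic barycenters are also known to blur their inputs (Janati et al., 2020). The obstruction in Theorem 2 survives every correction applied to the output, including exact deblurring.

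Several ideas in the proofs have classical precedents. The local description of transport on a finite space by a polyhedral norm appears in Sommerfeld and Munk (2018), and leads to Wasserstein medians (Carlier et al., 2024). Medians in general norms can leave the convex hull of the data (see Durier and Michelot, 1985). Here we need a prescribed subspace to be left for every transport norm. The connection between unanimity and averaging goes back to Harsanyi (1955), and our dictatorship argument is in the spirit of topological social choice (Chichilnisky, 1980). Theorem 1 resembles Andô's (1966) description of the ranges of contractive projections in $L^p$, although its proof is different.

## 3. Preliminaries & Problem Formulation

### 3.1 Inverse Reinforcement Learning

Fix a finite MDP $(\mathcal S,\mathcal A,P,\gamma)$ with $0<\gamma<1$ and an initial distribution $\nu$ of full support. Put $X=\mathcal S\times\mathcal A$ and $n=|X|$. For a stationary policy $\pi$ and a reward $r\in\mathbb R^X$, let $J(\pi;r)$ be the expected discounted return, and define

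$$
\operatorname{Reg}(\pi;r)=\max_{\pi'}J(\pi';r)-J(\pi;r),\qquad \Delta(r)=\max_\pi\operatorname{Reg}(\pi;r).
$$

A *worst* policy is one with regret $\Delta(r)$. The shaping space is

$$
L=\{\ell_V:V\in\mathbb R^{\mathcal S}\},\qquad
\ell_V(x)=\langle m_x,V\rangle,\qquad m_{(s,a)}=e_s-\gamma P(\cdot\mid s,a).
$$

It contains $\mathbf 1$. Its dimension is $|\mathcal S|$, because $I-\gamma P_\pi$ is invertible for any policy $\pi$.

Telescoping gives $J(\pi;\ell_V)=\langle\nu,V\rangle$, so shaping leaves regret unchanged. Conversely, if $\Delta(r)=0$, then every action is optimal, and the Bellman equation gives $r\in L$. Thus $\Delta(r)>0$ exactly when $r\notin L$.

Occupancy measures form a polytope, which gives the following fact.

**(F)** If $r'$ is sufficiently close to $r$, every policy optimal for $r'$ is optimal for $r$.

We write $H=\mathbf 1^\perp$, $L_0=L\cap H$, and $\Pi$ for the orthogonal projection onto $L^\perp$. Products, quotients and exponentials of vectors are entrywise. A *partition space* is the space of all functions constant on the blocks of some partition of $X$.

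### 3.2 Wasserstein Barycenter

Fix a metric $d$ on $X$, its cost $c=d^2$, and positive weights $\alpha_1,\dots,\alpha_K$ summing to one. For $\eta\ge0$, a barycenter of positive probability vectors $p_1,\dots,p_K$ is a probability vector $q$ on $X$ minimizing

$$
\sum_i\alpha_i\min_{\Gamma_i}\sum_{x,y}\Gamma_i(x,y)\bigl(c(x,y)+\eta\log\Gamma_i(x,y)\bigr),
$$

where $\Gamma_i$ ranges over couplings of $q$ and $p_i$. Millard and Baheri analyze the unregularized problem and compute with entropic regularization.

For $\eta>0$ the minimizer is unique, and we denote it by $\operatorname{Bar}(p_1,\dots,p_K)$. The Gibbs kernel is $G(x,y)=e^{-c(x,y)/\eta}$.

**Assumption 1 (Invertible kernel).** We have $\eta>0$, and $G$ is invertible.

Call $d$ *Euclidean* if it comes from an embedding of $X$ in a Euclidean space of any dimension. Gaussian kernels are strictly positive definite, so Euclidean metrics satisfy Assumption 1 for every $\eta>0$. An arbitrary metric satisfies it for all but finitely many $\eta$, since $\det G$ is a real exponential sum in $1/\eta$ that tends to one as $\eta\downarrow0$.

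### 3.3 Problem Formulation

Client $i$ uploads $\hat r_i\in\mathbb R^X$. Given a shift $\sigma>0$ with all $\hat r_i+\sigma\mathbf 1>0$, the server computes a barycenter $q$ of

$$
p_i=T_\sigma(\hat r_i):=\frac{\hat r_i+\sigma\mathbf 1}{\langle\mathbf 1,\hat r_i+\sigma\mathbf 1\rangle}.
$$

It returns the fused reward $\bar r=Zq-\sigma\mathbf 1$ for some $Z>0$. This reward ranks policies as $q$ does. We use tabular features, for which the final least-squares step of Millard and Baheri is the identity.

A federation is *exact for $r$* if every $\hat r_i$ lies in $r+L$. It is *centered* if every $\hat r_i$ lies in $H$, in which case we take $Z=n\sigma$. All our counterexamples are centered, so unequal normalizing constants play no role in them.

Let $\varepsilon_i^\circ=\min_{\ell\in L}\|\hat r_i-r-\ell\|_1$. A policy optimal for $r'$ has regret at most $2\|r-r'\|_\infty/(1-\gamma)$ under $r$ (Millard and Baheri, 2026, Theorem 2). Subtracting the averaged shaping term shows that any policy $\pi$ optimal for $\sum_i\alpha_i\hat r_i$ satisfies

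$$
\operatorname{Reg}(\pi;r)\le\frac{2}{1-\gamma}\sum_i\alpha_i\varepsilon_i^\circ. \tag{1}
$$

Any analogue of (1), whatever its constant or positive exponent, requires zero regret on exact federations. We call a fusion rule *safe* if, on every federation exact for $r$, all policies optimal for the fused reward are optimal for $r$.

The next assumption is used only for $\eta=0$.

**Assumption 2 (Dynamics in general position).** For every partition $X_1,\dots,X_k$ of $X$, the vectors $\sum_{x\in X_j}m_x$, $1\le j\le k$, have rank $\min(k,|\mathcal S|)$.

For each $\gamma$, this holds for almost every $P$. By merging blocks, it suffices to treat $k\le|\mathcal S|$. The relevant minors are polynomials on the affine space of matrices $P$ with row sums one. They do not all vanish identically, because within this affine space we can arrange $m_x=(1-\gamma)e_j$ for $x\in X_j$.

## 4. Methodology

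This section gives a description of the barycenter in each of the two regimes.

### 4.1 Entropic Aggregation

For $w\in\mathbb R^X$, define the column-stochastic matrices

$$
Q_w=\operatorname{diag}(e^w)\,G\,\operatorname{diag}(1/Ge^w),\qquad B=Q_0.
$$

Adding a constant to $w$ does not change $Q_w$. For a positive probability vector $p$,

$$
Q_wp=\nabla_w\sum_y p(y)\log(Ge^w)(y).
$$

The Hessian of this function is a positive combination of the covariance matrices of the columns of $Q_w$. It maps into $H$ and is positive definite there. Write $C_p:H\to H$ for its value at $w=0$. Strict convexity gives

$$
\langle w-w',\,Q_wp-Q_{w'}p\rangle>0\qquad(w,w'\in H,\ w\ne w'). \tag{2}
$$

Let $p_0=\mathbf 1/n$. The first part of the next lemma is the standard scaling characterization (Benamou et al., 2015).

**Lemma 1 (Scaling form).** *Let $\eta>0$. Then $q=\operatorname{Bar}(p_1,\dots,p_K)$ if and only if there are $w_i\in H$ with*

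$$
Q_{w_i}p_i=q\quad(1\le i\le K),\qquad\sum_i\alpha_iw_i=0. \tag{3}
$$

*In particular, $\operatorname{Bar}(p,\dots,p)=Bp$. The map $\operatorname{Bar}$ is smooth near $(p_0,\dots,p_0)$.*

*Proof.* The joint minimization over the couplings is strictly convex with linear constraints, and its minimizer has positive entries. The Lagrange conditions are $\Gamma_i=\operatorname{diag}(e^{w_i})G\operatorname{diag}(v_i)$ and $\sum_i\alpha_iw_i=0$. The column sums force $v_i=p_i/Ge^{w_i}$. Subtracting the mean of each $w_i$ gives (3).

At $p_i=p_0$, the linearization of (3) in the unknowns is $C_{p_0}\dot w_i=\dot q$ and $\sum_i\alpha_i\dot w_i=0$. This square system has only the zero solution, so the implicit function theorem gives smoothness. ∎

### 4.2 Unregularized Aggregation

Define a polytope and a norm on $H$ by

$$
\mathcal U=\{u\in H:u(x)-u(y)\le c(x,y)\ \text{for all }x,y\},\qquad
\|z\|_c=\max_{u\in\mathcal U}\langle u,z\rangle.
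$$

By linear programming duality, $\|z\|_c$ is the least cost of a nonnegative flow on $X$ with divergence $z$. A *median* of $y_1,\dots,y_K\in H$ is a minimizer of $\sum_i\alpha_i\|z-y_i\|_c$ over $z\in H$. Medians commute with translations and scalings.

**Lemma 2 (From medians to barycenters).** *Let $z$ be a median of $y_1,\dots,y_K$. Suppose that $y_i+\sigma\mathbf 1>0$ and $\sigma+\min_xz(x)\ge\frac12\|z-y_i\|_1$ for every $i$. Then $T_\sigma(z)$ is an unregularized barycenter of the $T_\sigma(y_i)$. It is unique if the median is unique.*

*Proof.* Multiply all masses by $n\sigma$. For $z'\in H$, the off-diagonal part of a coupling of $z'+\sigma\mathbf 1$ and $y_i+\sigma\mathbf 1$ is a flow with divergence $z'-y_i$. Its cost is at least $\|z'-y_i\|_c$.

For $z'=z$, this bound is attained. An optimal flow is acyclic, so it sends at most $\frac12\|z-y_i\|_1$ out of each point. By hypothesis, it can be completed to a coupling with nonnegative diagonal entries. The barycenter objective therefore dominates the median objective and equals it at $z$. ∎

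Call $(c,\alpha)$ *generic* if one of the following holds, with $e$ ranging over unordered pairs of distinct points.

- **(G1)** The numbers $\alpha_ic(e)$ are linearly independent over $\mathbb Q$.
- **(G2)** The weights are equal, $K$ is odd, and the numbers $c(e)$ are linearly independent over $\mathbb Q$.

Condition (G1) holds for almost every $(c,\alpha)$. The next lemma applies to all symmetric costs that vanish on the diagonal and are positive elsewhere.

**Lemma 3 (Generic medians).** *For generic $(c,\alpha)$, every tuple $y\in H^K$ has a unique median $\operatorname{med}(y)$, which depends continuously on $y$. For each $y$ there are partition spaces $U_i$ with*

$$
\operatorname{med}(y)-y_i\perp U_i,\qquad U_1+\dots+U_K=\mathbb R^X. \tag{4}
$$

*For fixed $X$ and $K$, only finitely many maps $\operatorname{med}$ arise from generic pairs.*

*Proof.* Let $z$ be any median, and let $F_i$ be the face of $\mathcal U$ maximizing $\langle\cdot,z-y_i\rangle$. The constraints tight on all of $F_i$ form a graph on $X$. Let $U_i$ be the partition space of its connected components. The direction space of $F_i$ is $U_i\cap H$, so $z-y_i\perp U_i$. Optimality provides $u_i\in F_i$ with $\sum_i\alpha_iu_i=0$.

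Suppose that $\sum_iU_i\ne\mathbb R^X$. These spaces are rational, so some nonzero integer vector $\zeta$ with coprime entries is orthogonal to all of them. Replacing each $u_i$ by a vertex of $F_i$ preserves the identity $\sum_i\alpha_i\langle u_i,\zeta\rangle=0$.

The tight graph of a vertex is connected. Route $\zeta$ along a spanning tree of this graph, obtaining a signed integer flow $f_i$ with divergence $\zeta$. The identity becomes

$$
\sum_{i,e}\pm\,\alpha_ic(e)f_i(e)=0.
$$

Under (G1), all $f_i$ vanish, so $\zeta=0$. Under (G2), $\sum_i\pm f_i(e)=0$ for every $e$. The flow $\sum_if_i$ is then even, and so is its divergence $K\zeta$. Since $K$ is odd, every entry of $\zeta$ is even. Both cases are contradictions, so (4) holds at every median.

There are finitely many systems (4), and each determines its solution as a linear function of $y$. The set of medians is therefore finite and convex, hence a single point. Medians are locally bounded and limits of medians are medians, which gives continuity.

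Finally, $\operatorname{med}$ is a continuous selection from a fixed finite family of linear maps. The set where these maps take pairwise distinct values is dense and has finitely many connected components. The selection is constant on each component, which leaves finitely many possibilities. ∎

## 5. Theoretical Results

We first restrict the linear families that entropic fusion can preserve. Identical inputs $p$ produce $Bp$, so we allow the family $L$ to be mapped to its blurred image $BL$.

**Theorem 1 (Rigidity of entropic barycenters).** *Suppose that Assumption 1 holds and $K\ge3$. Let $L\subseteq\mathbb R^X$ be any subspace containing $\mathbf 1$. If $\operatorname{Bar}(p_1,\dots,p_K)\in BL$ for all probability vectors $p_i\in L$ in some neighborhood of $p_0$, then $L$ is a partition space.*

*Proof.* Put $k=\dim L$, $L'=BL$ and $L_0=L\cap H$.

*(1) The scaling potentials form a linear space.* Fix a probability vector $p\in L$ near $p_0$, and let $q=Bp$. For $w\in H$, define

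$$
\Psi_q(w)=Q_w^{-1}q=(Ge^w)\cdot G^{-1}(e^{-w}\cdot q). \tag{5}
$$

This vector sums to one, and $\Psi_q(0)=p$. Differentiating $Q_w\Psi_q(w)=q$ gives $D\Psi_q(0)=-B^{-1}C_p$, which is invertible on $H$. Near zero, the set

$$
M_q=\{w\in H:\Psi_q(w)\in L\}
$$

is therefore a smooth manifold of dimension $k-1$, with tangent space $W_q=C_p^{-1}BL_0$.

Since $C_p$ is positive definite, $N=H\cap(BL_0)^\perp$ is a complement of $W_q$ in $H$. Locally, $M_q$ is the graph of a smooth map $g:W_q\to N$ with $g(0)=0$ and $Dg(0)=0$.

Take small $a_i\in W_q$ with $\sum_i\alpha_ia_i=0$. Put $w_i=a_i+g(a_i)$ and $p_i=\Psi_q(w_i)\in L$. Let $q'$ be the barycenter of the $p_i$, with potentials $w_i'$ as in (3). By hypothesis, $q-q'\in BL_0$. Also,

$$
\sum_i\alpha_i(w_i-w_i')=\sum_i\alpha_ig(a_i)\in N.
$$

Consequently,

$$
0=\sum_i\alpha_i\langle w_i-w_i',\,q-q'\rangle
=\sum_i\alpha_i\langle w_i-w_i',\,Q_{w_i}p_i-Q_{w_i'}p_i\rangle.
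$$

By (2), $w_i=w_i'$ for all $i$, and hence $\sum_i\alpha_ig(a_i)=0$.

Now set $a_i=0$ for $i>3$ and $a_3=-(\alpha_1a_1+\alpha_2a_2)/\alpha_3$. Differentiating once in $a_1$ and once in $a_2$ gives $D^2g=0$ near zero. Thus $g=0$ near zero. Since (5) is analytic, $\Psi_q(w)\in L$ for every $w\in W_q$.

*(2) One space works for every $q$.* Expand (5) as

$$
\Psi_q(w)(y)=\sum_{x,x'}G(y,x)\,G^{-1}(y,x')\,q(x')\,e^{w(x)-w(x')}.
$$

Group the pairs $(x,x')$ according to the restriction of the linear form $w(x)-w(x')$ to $W_q$. Exponentials of distinct linear forms are linearly independent, so the total coefficient vector of each group lies in $L$.

Let $\widehat W\subseteq H$ consist of all $w$ for which $w(x)-w(x')$ is constant within each group. Then $W_q\subseteq\widehat W\subseteq M_q$. Comparing dimensions gives $W_q=\widehat W$. There are finitely many groupings, and hence finitely many possibilities for $W_q$.

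For each possibility $W'$, the vectors $b\in L'$ satisfying $Q_w^{-1}b\in L$ for all $w\in W'$ form a subspace. These finitely many subspaces cover an open cone in $L'$, so one of them equals $L'$. Adding the constants to the corresponding $W'$ gives a $k$-dimensional space $W$ such that

$$
(Ge^w)\cdot G^{-1}(e^{-w}\cdot b)\in L\qquad(w\in W,\ b\in L'). \tag{6}
$$

*(3) Positivity makes $W$ a partition space.* Let $X_1,\dots,X_m$ be the classes of points that $W$ does not separate. Then $m\ge k$. Choose $w\in W$ with distinct values on the classes. After renumbering and subtracting a constant, these values are $t_1<\dots<t_m=0$. Define

$$
E_j=\{b\cdot\mathbf 1_{X_j}:\ b\in L',\ b=0\text{ on }X_1\cup\dots\cup X_{j-1}\}.
$$

Repeated use of rank–nullity gives $\sum_j\dim E_j=k$.

For $b$ as in the definition of $E_j$, apply (6) to $\tau w$, multiply by $e^{\tau t_j}$, and let $\tau\to\infty$. With $h=G\mathbf 1_{X_m}>0$, we obtain

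$$
h\cdot G^{-1}(b\cdot\mathbf 1_{X_j})\in L.
$$

The injective map $v\mapsto h\cdot G^{-1}v$ thus sends $\bigoplus_jE_j$ into $L$, and it is onto by dimension. The preimage of $\mathbf 1$ is $G(1/h)$, which is strictly positive. Hence every $E_j$ is nonzero. It follows that $m=k$, that each $E_j$ is a line, and that $W$ contains all functions constant on the classes.

*(4) The space $L$ is closed under multiplication.* We can now choose $w$ so that any given class comes first. Since $E_1$ is a line, the restriction of $L'$ to each class is a line. By dimension, $L'$ is the direct sum of these $k$ lines. In particular, $e^w\cdot L'=L'$ for $w\in W$.

Apply (6) with $b=e^w\cdot B\ell$, and use $B\ell=G(\ell/G\mathbf 1)$. This gives

$$
\frac{Ge^w}{G\mathbf 1}\cdot\ell\in L\qquad(w\in W,\ \ell\in L).
$$

The vectors $e^w$ span $W$, so the multipliers $Ge^w/G\mathbf 1$ span a $k$-dimensional space. Taking $\ell=\mathbf 1$ shows that this space is $L$. Thus $L$ contains the constants and is closed under multiplication. By polynomial interpolation, it contains the indicator of each class of points that it does not separate. It is therefore a partition space. ∎

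We now apply this result to the shaping space. Call an MDP *controlled* if $P(\cdot\mid s,a)\ne P(\cdot\mid s,a')$ for at least one state $s$ and pair of actions $a,a'$.

**Theorem 2 (Classification for entropic fusion).** *Fix $K\ge3$, any positive weights, any $\eta>0$ and any $\sigma>0$. If the MDP is controlled, then for every metric satisfying Assumption 1:*

*(a) There is a reward $r$ with $\Delta(r)>0$ and there are two centered federations with the same barycenter, one exact for $r$ and the other exact for $-r$.*

*(b) There is a centered federation, exact for some $r$ with $\Delta(r)>0$, such that every policy optimal for the fused reward is a worst policy for $r$.*

*If the MDP is not controlled, fusion is safe for the Euclidean metric $d(x,y)=\mathbf 1\{x\ne y\}$. Hence a safe Euclidean metric exists if and only if the MDP is not controlled.*

*Proof.* *(1) Control excludes partition spaces.* Suppose that the shaping space is a partition space. It has $|\mathcal S|$ blocks, and $m_x$ is constant on each block. The only positive entry of $m_{(s,a)}$ is at $s$, so no block involves two states. The blocks are therefore the sets $\{s\}\times\mathcal A$, and the MDP is not controlled.

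For a controlled MDP, Theorem 1 thus provides arbitrarily small $\ell=(\ell_1,\dots,\ell_K)\in L_0^K$ with

$$
\operatorname{Bar}(p_0+\ell_1,\dots,p_0+\ell_K)\notin BL. \tag{7}
$$

*(2) Opposite rewards with the same barycenter.* For small $\ell\in L_0^K$ and $\rho\in L^\perp$, define

$$
F(\ell,\rho)=\rho+\Pi B^{-1}\operatorname{Bar}(p_0+\rho+\ell_1,\dots,p_0+\rho+\ell_K).
$$

By Lemma 1, $F$ is smooth and $F(0,\rho)=2\rho$. The implicit function theorem gives a continuous solution $\rho(\ell)$ of $F=0$ with $\rho(0)=0$. Choose a small $\ell$ satisfying (7). Then $F(\ell,0)\ne0$, so $\rho=\rho(\ell)\ne0$.

Let $q$ be the barycenter in the definition of $F$. The vector $p'=B^{-1}q$ is a positive probability vector, because it sums to one and is close to $p_0$. It satisfies $\Pi p'=-\rho$, so $p'=p_0-\rho+\ell'$ for some $\ell'\in L_0$. Moreover, $\operatorname{Bar}(p',\dots,p')=q$.

Set $r=n\sigma\rho$. The uploads $n\sigma(\rho+\ell_i)$ and the identical uploads $n\sigma(-\rho+\ell')$ prove (a).

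*(3) A worst policy.* There are probability vectors $p_i\in L$ arbitrarily close to $p_0$ whose barycenter $q$ lies outside $L$. Otherwise, identical inputs would give $BL=L$, contradicting (7).

For small $t>0$, the uploads $n\sigma(p_i-p_0-t\Pi q)$ are centered and exact for $r=-n\sigma t\,\Pi q\notin L$. Their barycenter tends to $q$ as $t\downarrow0$. By (F), for small $t$ its optimal policies are optimal for $q$, and hence worst for $r$. This proves (b).

*(4) The uncontrolled case.* The stated metric is that of a regular simplex, and $G=(1-\kappa)I+\kappa\mathbf 1\mathbf 1^\top$ with $\kappa=e^{-1/\eta}$. Equation (3) becomes

$$
q(x)=\kappa e^{w_i(x)}\sum_y\frac{p_i(y)}{(Ge^{w_i})(y)}
+\frac{(1-\kappa)e^{w_i(x)}p_i(x)}{(1-\kappa)e^{w_i(x)}+\kappa\sum_ye^{w_i(y)}}.
$$

The two sums do not depend on $x$. With these sums fixed, the right side is strictly increasing in $w_i(x)$ and in $p_i(x)$.

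For any $x,x'$, some client has $w_i(x)\ge w_i(x')$, since $\sum_i\alpha_iw_i=0$. Therefore any weak or strict inequality between $p_i(x)$ and $p_i(x')$ shared by all clients also holds for $q$.

In an uncontrolled MDP, shaping depends only on the state. All exact clients order the actions within each state as $r$ does, and so does $q$. The optimal policies are those maximizing the immediate reward in each state, which proves safety. ∎

Part (a) also rules out post-processing. Every policy satisfies

$$
\operatorname{Reg}(\pi;r)+\operatorname{Reg}(\pi;-r)=\Delta(r).
$$

Any procedure that sees the uploads only through their barycenter has expected regret at least $\Delta(r)/2$ on one of the two federations. This holds even if it is randomized and knows the dynamics. Averaging has zero regret on both.

The size of $\Delta(r)$ in Theorem 2 depends on the metric and on $\eta$. For the unregularized barycenter, we obtain a bound that is independent of the metric.

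**Theorem 3 (Regret lower bound for every ground metric).** *Let $\eta=0$, $|\mathcal S|\ge3$, $|\mathcal A|\ge2$ and $K\ge3$, and suppose that Assumption 2 holds. There is $c_0>0$, depending only on the MDP, $\nu$ and $K$, with the following property.*

*For every ground metric and all weights with $\max_i\alpha_i\le\frac12$, there is a reward $r\in H$ with $\Delta(r)\ge c_0$ and a centered federation exact for $r$, with $\|\hat r_i\|_\infty\le\frac12$, such that $T_\sigma(-r)$ is a barycenter for every $\sigma\ge1$. The corresponding fused reward is $-r$, and all its optimal policies have regret $\Delta(r)$. If $(c,\alpha)$ is generic, this barycenter is unique.*

*Proof.* First let $(c,\alpha)$ be generic. Then $\max_i\alpha_i<\frac12$. This is clear under (G2), and under (G1) a weight of $\frac12$ would give a rational relation. Suppose, for a contradiction, that $\operatorname{med}(L_0^K)\subseteq L_0$.

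*(1) The median always equals one of its inputs.* For each tuple of partition spaces $U_i$ with sum $\mathbb R^X$, consider the subspace

$$
\mathcal E=\{\ell\in L_0^K:\text{ some }z\in L_0\text{ satisfies }z-\ell_i\perp U_i\text{ for all }i\}.
$$

Take $\ell$ outside all the proper subspaces of this form. Such tuples are dense. The spaces $U_i$ that (4) supplies for $\ell$ must have $\mathcal E=L_0^K$.

Let $U_i$ have $k_i$ blocks, and let $R_i$ send a vector to its sums over those blocks. By Assumption 2, $R_i$ has rank $\min(k_i,|\mathcal S|)$ on $L$. Its kernel there lies in $L_0$, so its rank on $L_0$ is one less.

The equality $\mathcal E=L_0^K$ says that $z\mapsto(R_iz)_i$ maps $L_0$ onto $\prod_iR_i(L_0)$. Hence

$$
\sum_i\bigl(\min(k_i,|\mathcal S|)-1\bigr)\le|\mathcal S|-1.
$$

On the other hand, the $U_i$ all contain $\mathbf 1$ and together span $\mathbb R^X$, so

$$
\sum_i(k_i-1)\ge n-1>|\mathcal S|-1.
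$$

Some $k_i$ must exceed $|\mathcal S|$. For that client, $R_i$ is injective on $L_0$, and (4) gives $\operatorname{med}(\ell)=\ell_i$. By continuity, $\operatorname{med}(\ell)\in\{\ell_1,\dots,\ell_K\}$ throughout $L_0^K$.

*(2) One client must be a dictator.* Since $\dim L_0\ge2$, the tuples with pairwise distinct entries form a connected dense subset of $L_0^K$. The selected index is locally constant on this subset. Thus $\operatorname{med}(\ell)=\ell_j$ for one fixed $j$ and all $\ell$.

Take $\ell_j\ne0$ and all other entries zero. The median objective is $(1-\alpha_j)\|\ell_j\|_c$ at $\ell_j$ and only $\alpha_j\|\ell_j\|_c$ at zero. This is a contradiction. Hence some $\ell\in L_0^K$ has median $z\notin L$.

*(3) Finitely many examples cover all metrics.* By Lemma 3, only finitely many median maps arise from generic pairs with $\max_i\alpha_i<\frac12$. Fix one pair $(\ell,z)$ as above for each map. Scale it so that $\|z\|_1\le\frac14$ and all $\|\ell_i\|_1\le\frac14$. Let $c_0>0$ be the minimum of $\Delta(z/2)$ over this finite list.

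Because $K\ge3$, every pair $(c,\alpha)$ in the statement is a limit of generic pairs whose weights are below $\frac12$. Along a subsequence, the median map is the same. The median objective is continuous in $(c,\alpha)$, so the corresponding $z$ remains a median of $\ell$ in the limit. If $(c,\alpha)$ is generic, the median is unique.

*(4) Reversal.* Put $r=-z/2$ and $\hat r_i=r+\ell_i$. Then $\Delta(r)\ge c_0$ and $\|\hat r_i\|_\infty\le\frac38$. By translation, $r+z=-r$ is a median of the uploads. For $\sigma\ge1$,

$$
\sigma+\min_x(-r(x))\ge\tfrac78>\tfrac12\|z-\ell_i\|_1.
$$

Lemma 2 completes the proof. ∎

The threshold $\frac12$ cannot be raised. If $\alpha_j>\frac12$, the triangle inequality makes client $j$'s upload the unique median. By Lemma 2, for centered federations and large shifts the server then returns that upload and ignores all the others.

## 6. Examples

We give two exact constructions. The first exhibits the reversal in a navigation task, and the second shows the role of Assumption 1.

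### 6.1 Grid-World Navigation

Consider a corridor with states $s\in\{0,1,2\}$. Action $a=0$ moves left and action $a=1$ moves right. A move into a wall leaves the state unchanged. Give $X=\{0,1,2\}\times\{0,1\}$ its Euclidean metric, and let $\nu$ be uniform.

Put $\beta=1-\gamma$. With rows indexed by actions and columns by states, let

$$
r=\begin{pmatrix}-\beta&3\gamma&\beta\\-\beta&-3\gamma&\beta\end{pmatrix}.
$$

Three equally weighted clients upload $r+\ell_V$ for $V=(4,-2,-2)$, $V=(2,2,-4)$ and $V=0$:

$$
\hat r_1=\begin{pmatrix}3\beta&-2-\gamma&-\beta\\3+3\gamma&-2-\gamma&-\beta\end{pmatrix},\quad
\hat r_2=\begin{pmatrix}\beta&2+\gamma&-3-3\gamma\\\beta&2+\gamma&-3\beta\end{pmatrix},\quad
\hat r_3=r.
$$

These rewards are centered and bounded by $6$. The admissible shifts are exactly $\sigma>3+3\gamma$.

**Proposition 4 (Reversal on the standard lattice).** *For every $\gamma\in(0,1)$ and every admissible shift, the unique unregularized barycenter is $T_\sigma(-r)$. Every policy optimal for the fused reward is worst for $r$ and has regret at least $\gamma/(1-\gamma)$. For fixed $\gamma$ and $\sigma$, the same policy conclusion holds for all sufficiently small $\eta>0$.*

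*Proof.* Transport $\hat r_i+\sigma\mathbf 1$ to $-r+\sigma\mathbf 1$ as follows.

- Client 1 moves mass from column 0 to column 1: $2\beta$ in row 0 and $2+4\gamma$ in row 1.
- Client 2 moves mass from column 1 to column 2: $2+4\gamma$ in row 0 and $2\beta$ in row 1.
- Client 3 moves $2\beta$ from column 2 to column 1 and from column 1 to column 0, in each row. It also moves $6\gamma$ from $(s,a)=(1,0)$ to $(1,1)$.

Every sending point sends at most $2+4\gamma<\sigma$. Each has nonnegative reward, except $(1,1)$ for client 3, which sends $2\beta<\sigma-3\gamma$. The plans are therefore feasible.

Define

$$
u_1=\tfrac a2-\min(s,1),\qquad u_2=\tfrac a2-\max(s-1,0),\qquad u_3=s-a.
$$

These functions sum to zero. They satisfy $u_i(x)-u_i(y)\le\|x-y\|_2^2$, with equality on every move $x\to y$ used by client $i$. The total cost of transporting the three measures to any common target is thus at least $\sum_i\langle u_i,\hat r_i+\sigma\mathbf 1\rangle$, and our plans attain this value.

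Any other barycenter must also use only moves with equality. For $u_1$, the nontrivial such moves go horizontally from column 0 to column 1. For $u_2$, they go horizontally from column 1 to column 2. Hence client 1 fixes column 2 and both row sums of the barycenter, while client 2 fixes column 0. This proves uniqueness.

The policy that moves right at state 0 and left elsewhere has value $v=\gamma(2+\gamma)/(1-\gamma^2)$ at state 1. Its values at states 0 and 2 are $-\beta+\gamma v$ and $\beta+\gamma v$. Its mirror image has the opposite return, so

$$
\Delta(r)\ge\tfrac23(1+2\gamma)v\ge\frac{\gamma}{1-\gamma}.
$$

Finally, the entropy term is bounded, so entropic barycenters converge to the unique unregularized barycenter as $\eta\downarrow0$. Fact (F) gives the last assertion. ∎

### 6.2 A Singular Kernel

Assumption 1 cannot be deleted from Theorem 2. Consider a cycle of at least three states with left and right moves. Its symmetries preserve $L$ and act transitively on $X$, so every diagonal entry of $\Pi$ is $\frac12$. The points $\Pi e_x$ therefore lie on a sphere.

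These points are distinct. A nonzero $\ell_V\in L_0$ has $\sum_sV(s)=0$, so it is positive for both actions at a state maximizing $V$. It cannot equal $e_x-e_y$.

For small $t>0$, set

$$
G=(1-t/2)\mathbf 1\mathbf 1^\top+t\Pi,\qquad\text{so that}\qquad
G(x,y)=1-\tfrac t2\|\Pi e_x-\Pi e_y\|_2^2.
$$

Three distinct points on a sphere satisfy strict triangle inequalities. Hence $d=\sqrt{-\eta\log G}$ is a metric for small $t$, and its Gibbs kernel is $G$.

For a centered federation exact for $r$, all vectors $Bp_i$ equal $p_0+\lambda\Pi r$ with the same $\lambda>0$. Lemma 1, with $w_i=0$, shows that this vector is the barycenter. It ranks policies exactly as $r$ does, so both (a) and (b) fail. This kernel succeeds by projecting out the shaping terms, much as the canonicalization of Gleave et al. (2021) does.

## 7. Discussion

The bounds of Millard and Baheri are consistent with our results, because exact clients can have $\varepsilon_i>0$. Under the hypotheses of Theorem 2(b) or Theorem 3, however, no bound valid for every barycenter can replace $\varepsilon_i$ by $\varepsilon_i^\circ$. Averaging permits this replacement by (1). In particular, barycentric fusion is not uniformly more faithful than averaging.

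The results are worst-case statements over exact IRL solutions. Distinct solutions arise naturally: the likelihood of an entropy-regularized policy is constant along $L$, so unpenalized gradient training retains the shaping component of its initialization. Our constructions do not cover protocols that force all clients to select the same representative, or feature classes that exclude shaping.

Several questions remain. We do not treat two clients. The constant in Theorem 3 is not explicit, and for nongeneric metrics and weights that theorem does not exclude favorable tie-breaking. We also do not classify the exceptional MDPs outside Assumption 2.

## 8. Conclusion

For tabular rewards and at least three clients, a Euclidean ground metric can make entropic reward fusion safe exactly when actions do not affect transitions. Without regularization, almost every MDP with at least three states and two actions admits a reward-reversing barycenter under every metric, unless one client holds a majority. In these settings, a guarantee in terms of behavioral error alone requires a change beyond the choice of metric, such as removing shaping before fusion.
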